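# Well-Conditioned Bases Limit the Accuracy of Least Squares in Sparse Contextual CDF Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse contextual CDF regression, each response is drawn from a mixture of at most $s$ out of $d$ known context-dependent cumulative distribution functions (CDFs). Azizzadenesheli et al. (2024) bound the error of a functional lasso by $O(\kappa^{-1}\sqrt{s\log(d)/n})$, where $\kappa$ is the restricted eigenvalue. We prove a converse that applies to each basis separately and that *increases* with $\kappa$. Suppose that the restricted eigenvalue condition holds on all supports of size $s$, that $\kappa s$ exceeds an absolute constant, and that $n$ exceeds a polynomial in $s$, $\log d$ and $1/\kappa$. Then CDF least squares with any convex penalty has worst-case $\ell^1$-error $\Omega(s\sqrt{\kappa\log(2d/s)/n})$, and the lasso at its prescribed regularization level has worst-case Euclidean error $\Omega(\sqrt{\kappa s\log(2d/s)/n})$. The Euclidean bound extends to every convex penalty if $\kappa$ bounds the smallest eigenvalue and $n\gtrsim d^2/\kappa^3$. In that setting, an explicit family of bases attains it up to a constant factor. The obstruction is not a lack of information, since on some bases with constant $\kappa$ another estimator has error at most $1/\sqrt n$. It comes from the tolerance of least squares to model mismatch.

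## 1 Introduction

Contextual CDF regression, introduced by Zhang et al. (2024), models the conditional law of a response as an unknown convex combination of known context-dependent CDFs. The weights are fitted by least squares between the model CDFs and the one-sample empirical CDFs. Azizzadenesheli et al. (2024) studied the case of $s$ nonzero weights. Under a restricted eigenvalue condition, they showed that the lasso has error $\tilde O(\sqrt{s/n})$, and they gave a minimax lower bound of order $\sqrt{s/n}$.

That lower bound takes a supremum over all bases, including degenerate ones, so it does not say how well one can do with a given basis. The distinction matters because the basis generates the noise as well as the signal. For instance, if the basis distributions have disjoint supports in each context, then each response reveals its mixture component, and counting components gives error at most $1/\sqrt n$ for all $s$ and $d$. One might hope that least squares also beats $\sqrt{s/n}$ on favorable bases.

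We show that the hypothesis behind the known guarantees rules this out. Under the size restrictions of Theorem 1, on *every* basis with restricted eigenvalue $\kappa$, the worst-case error of the lasso satisfies

$$
\sqrt{\kappa}\,\sqrt{\frac{s\log(2d/s)}{n}}\;\lesssim\;\|\hat\theta_\lambda-\theta_*\|\;\lesssim\;\frac1\kappa\sqrt{\frac{s\log d}{n}} .
$$

The right side is the known bound and the left side is new. For constant $\kappa$ and $d\ge s^2$, the two sides agree. We prove corresponding bounds for arbitrary convex penalties, for least squares on the true support, and for arbitrary estimators under model mismatch. Examples show that the dependence on $\kappa$ cannot be improved for general penalties.

### 1.1 Outline

Section 1.2 fixes the model, and Section 2 discusses earlier work. Section 3 states our results. Section 4 proves the main lower bound, and Section 5 lists open questions. Appendix A contains the remaining lower bound proofs, and Appendix B verifies the examples.

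### 1.2 Model and Setup

Fix contexts $x^{(1)},\dots,x^{(n)}$, a set $S\subseteq\mathbb R$, and a probability measure $\mathfrak m$ on $S$. For $i\in[d]$ and $j\in[n]$, let $\phi_{ij}=\phi_i(x^{(j)},\cdot)$ be the CDF of a distribution $\mu_{ij}$ on $S$. We regard $\phi_i=(\phi_{ij})_{j\in[n]}$ as an element of the Hilbert space with inner product

$$
\langle f,g\rangle_n=\frac1n\sum_{j=1}^n\int_S f_jg_j\,d\mathfrak m .
$$

Write $F_v=\sum_i v_i\phi_i$ for $v\in\mathbb R^d$. The Gramian $U_n$ has entries $\langle\phi_i,\phi_{i'}\rangle_n$, so that $\|F_v\|_n^2=v^\top U_nv=\|v\|_{U_n}^2$.

Let $\Theta_s$ be the set of vectors in the simplex $\Delta^{d-1}$ with at most $s\le d$ nonzero entries. The responses $Y=(Y_1,\dots,Y_n)$ are independent, with CDFs given by $F_{\theta_*}$ for some $\theta_*\in\Theta_s$. Let $\mathrm I_Y=(\mathbb 1\{\cdot\ge Y_j\})_{j\in[n]}$. A *penalty* is a closed proper convex function $\rho:\mathbb R^d\to(-\infty,\infty]$, and $\hat\theta_\rho$ denotes any minimizer of

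$$
J_Y(\theta)=\|\mathrm I_Y-F_\theta\|_n^2+\rho(\theta). \tag{1}
$$

This covers ridge regression, the lasso, the elastic net, and least squares over any closed convex set. We write $\hat\theta_0$ for the case $\rho=0$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi$ is the Euclidean projection onto $\Delta^{d-1}$, and $e_i$ is a standard basis vector. The letters $c$ and $C$ denote positive absolute constants, and

$$
\ell=\log(2d/s)\ge\log 2 .
$$

## 2 Related Work

The closest results are the lower bounds of Zhang et al. (2024, Theorem 8) and Azizzadenesheli et al. (2024, Corollary 1), both of which allow the adversary to choose the basis. Dalalyan & Sebbar (2018) give minimax rates for sparse mixtures whose densities are bounded above and below. We assume nothing about densities.

For linear regression with Gaussian noise, information-theoretic lower bounds are available design by design (Raskutti et al., 2011; Candès & Davenport, 2013). They rely on a noise level that is fixed independently of the design. Bellec (2018) and van de Geer (2018) show that poor compatibility forces a large prediction error on the lasso. Pathak & Ma (2024) construct ill-conditioned designs on which the lasso is suboptimal for every tuning. Celentano & Montanari (2022) bound the performance of convex penalties under Gaussian designs. To our knowledge, no earlier result gives a lower bound for every CDF basis that grows as the conditioning improves.

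Minimum distance estimators are well known to be robust (Millar, 1981; Donoho & Liu, 1988), and Briol et al. (2019) exhibit a trade-off between robustness and efficiency for kernel estimators in Gaussian location and scale models. We use such robustness to prove a lower bound in a correctly specified model.

Our proofs borrow three tools. The first is the distributional transform (Rüschendorf, 2009). The second is an exchangeability argument familiar from conformal prediction (Vovk et al., 2005). The third is the $\chi^2$ calculation for finite-valued messages used in communication-constrained estimation (Han et al., 2018; Acharya et al., 2020). The estimator in our matching example is a version of the hashing estimator from that literature (Acharya et al., 2021).

## 3 Main Results

### 3.1 Convex Penalties

A guarantee for all of $\Theta_s$ uses the restricted eigenvalue condition on all supports, so we adopt the following form.

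**Definition 1** (Uniform restricted eigenvalue condition). *The matrix $U_n$ satisfies $\mathrm{RE}(\kappa,\gamma)$ if $\|v\|_{U_n}^2\ge\kappa\|v\|^2$ whenever $\|[v]_{T^c}\|_1\le\gamma\|[v]_T\|_1$ for some $T\subseteq[d]$ with $|T|\le s$.*

The condition weakens as $\gamma$ decreases. It forces $\kappa\le1$, because the entries of $U_n$ lie in $[0,1]$. The known lasso guarantee uses $\gamma=3$, and our main result needs only $\gamma=1$.

**Theorem 1** (Lower bound for every basis). *Fix $\kappa\ge C/s$ and any basis, design and measure $\mathfrak m$. Let $\mathcal R$ be a set of at most $e^{s\ell/12}$ penalties, chosen without seeing the responses.*

*(a) Assume $U_n$ satisfies $\mathrm{RE}(\kappa,1)$ and $n\ge Cs^2\log^2(2d)/(\kappa^5\ell)$. Then for some $\theta_*\in\Theta_s$, with probability at least $5/8$,*

$$
\min_{\rho\in\mathcal R}\|\hat\theta_\rho-\theta_*\|_1\ge c\,s\sqrt{\frac{\kappa\ell}{n}} .
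$$

*(b) Assume $U_n\succeq\kappa I_d$ and $n\ge Cd^2/(\kappa^3\ell)$. Then for some $\theta_*\in\Theta_s$, with probability at least $5/8$,*

$$
\min_{\rho\in\mathcal R}\|\hat\theta_\rho-\theta_*\|\ge\min_{\rho\in\mathcal R}\|\Pi\hat\theta_\rho-\theta_*\|\ge c\sqrt{\frac{\kappa s\ell}{n}} .
$$

The minimum over $\mathcal R$ covers any data-driven choice of hyperparameters from a grid of that size, and even an oracle choice.

The proof in Section 4 compares the true experiment with a slightly misspecified one.

- We redistribute the informative part of each response law within about $1/\kappa$ quantile blocks. The resulting experiment carries no more information than one with $O(1/\kappa)$ possible responses, so every estimator fails on it.
- This redistribution moves the CDFs very little in $\|\cdot\|_n$. By convexity and the conditioning of $U_n$, a minimizer of (1) behaves almost identically in the two experiments.

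The hard parameter is drawn from a prior that depends only on $(n,d,s,\kappa)$. Hence the theorem also applies under random design, with $5/8$ multiplied by the probability that $U_n$ satisfies the hypothesis.

For the standard sparse estimators, part (a) gives a Euclidean bound.

**Corollary 1** (Lasso and elastic net lower bound). *Assume the hypotheses of Theorem 1(a). Let $\rho(\theta)=\lambda_1\|\theta\|_1+\lambda_2\|\theta\|^2$ with $\lambda_1\ge4\sqrt{(2/n)\log(16d)}$ and $0\le\lambda_2\le\lambda_1$, or let $\rho$ be the constraint $\theta\in\Delta^{d-1}$. Then for some $\theta_*\in\Theta_s$, with probability at least $1/2$,*

$$
\|\hat\theta_\rho-\theta_*\|\ge c\sqrt{\frac{\kappa s\ell}{n}} .
$$

For comparison, Azizzadenesheli et al. (2024, Theorem 1) prove that under $\mathrm{RE}(\kappa,3)$, the lasso with $\lambda=4\sqrt{(2/n)\log(2d/\delta)}$ has error at most $(6/\kappa)\sqrt{(2s/n)\log(2d/\delta)}$ with probability at least $1-\delta$. Take $\delta=1/8$, constant $\kappa$, sufficiently large $s$, $d\ge s^2$ and $n\gtrsim s^2\log d$. Their bound is then tight up to a constant factor, logarithm included, on every basis that satisfies $\mathrm{RE}(\kappa,3)$.

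### 3.2 Least Squares on the True Support

The constants in Theorem 1 are large. Our second result shows the same trade-off with small constants and no restriction on $n$, for an estimator that knows the support.

**Theorem 2** (Known support lower bound). *Fix any basis, design and measure $\mathfrak m$. Let $T\subseteq[d]$ have size $s\ge2$, and assume the corresponding principal submatrix $U_T$ of $U_n$ is invertible. Let $\theta_*$ be uniform on $T$, and let $\hat\theta_T$ be the unpenalized least squares estimator over vectors supported on $T$. Then*

$$
\mathbb E\|\hat\theta_T-\theta_*\|^2\cdot\operatorname{Tr}(U_T^{-1})\ge\frac{(s-2)^2}{4n}.
$$

The restricted eigenvalue condition on the true support alone gives $\operatorname{Tr}(U_T^{-1})\le s/\kappa$. The risk is then at least $\kappa(s-4)/(4n)$. We prove Theorem 2 in Appendix A.

### 3.3 Model Mismatch

The next result isolates the cause of these bounds. It applies to all estimators and makes no assumption on $U_n$.

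**Theorem 3** (Mismatch lower bound). *Fix $s\ge128$, $n\ge s^3\ell$, and $\eta$ with $3\sqrt{\ell/(sn)}\le\eta\le\sqrt{s\ell/n}$. Fix any basis, design, measure $\mathfrak m$ and estimator $\hat\theta$. There exist $\theta_*\in\Theta_s$ and CDFs $G=(G_j)_{j\in[n]}$ of distributions on $S$, with $\|G-F_{\theta_*}\|_n\le\eta$, such that the following holds. If the responses are drawn independently from $G$, then with probability at least $3/4$,*

$$
\|\hat\theta-\theta_*\|^2\ge2^{-16}\,\eta\sqrt{\frac{s\ell}{n}} .
$$

In this range, therefore, the error grows at least like $\sqrt\eta$ on every basis. The proof is in Appendix A.

### 3.4 Matching Examples

Our first example attains these lower bounds. Let $q$ be a prime power and let $d\ge q^2$ be a power of $q$. Index the basis by the points of the vector space over $\mathbb F_q$ with $d$ elements. As contexts, take one nonzero linear form $x$ from each of the $m=(d-1)/(q-1)$ classes of proportional forms. Identify $\mathbb F_q$ with $S=[q]$, let $\mathfrak m$ be uniform, and set

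$$
\phi_i(x,t)=\mathbb 1\{t\ge x(i)\}.
$$

**Proposition 1** (Linear step CDFs). *Assume each context is used $n/m$ times and $n\ge q\ell$. Then $U_n\succeq I_d/(8q)$. If $\theta_*\in\Theta_s$ and the responses are drawn independently from distributions on $S$ whose CDFs satisfy $\|G-F_{\theta_*}\|_n\le\eta$, then*

$$
\mathbb E\|\Pi\hat\theta_0-\theta_*\|^2\le C\left(\frac1n+\frac{s\ell}{qn}+q\eta^2\right).
$$

For $q\le s/3$ and $\eta=q^{-1}\sqrt{s\ell/n}$, this matches Theorem 3 up to a constant factor. For $\eta=0$, combining it with Theorem 1(b) determines the best possible performance of penalized least squares at a given level of conditioning.

**Corollary 2** (Exact best-case rate). *Let $q$ be a prime power, $\kappa=1/(8q)$, and $d$ a power of $q$. Assume $Cq\le s\le d$, and let $n\ge Cd^2/(\kappa^3\ell)$ be a multiple of $(d-1)/(q-1)$. Then*

$$
\inf_{U_n\succeq\kappa I_d}\ \inf_\rho\ \sup_{\theta_*\in\Theta_s}\mathbb E\|\Pi\hat\theta_\rho-\theta_*\|^2\asymp\frac{\kappa s\log(2d/s)}{n},
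$$

*where the outer infimum ranges over bases, designs and measures $\mathfrak m$.*

With $s=d$, the same example shows that the power of $\kappa$ in Theorem 1(a) and the order of Theorem 2 are sharp.

Our second example shows that other estimators can be far more accurate in the correctly specified model.

**Proposition 2** (Permuted step CDFs). *If $n\ge Cs^2\log(2d)$, there is a basis and design satisfying $\mathrm{RE}(1/12,3)$ on which some estimator has $\mathbb E\|\hat\theta-\theta_*\|^2\le1/n$ for all $\theta_*\in\Delta^{d-1}$.*

For large $s$ and $d\ge s^2$, Corollary 1 shows that the lasso loses a factor of order $\sqrt{s\log d}$ on this basis.

Our last example explains why Theorem 1 has two parts.

**Proposition 3** (Dense errors). *If $s\ge C$ and $d\ge s^5$, then for infinitely many $n$ there is a basis and design satisfying $\mathrm{RE}(1/32,3)$ on which $\mathbb E\|\hat\theta_0-\theta_*\|^2\le C/n$ for all $\theta_*\in\Delta^{d-1}$.*

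Here the $\ell^1$-error required by Theorem 1(a) is spread thinly over many coordinates. Thus the eigenvalue hypothesis of Theorem 1(b) cannot be replaced by a restricted one, and the lower limit on $\lambda_1$ in Corollary 1 cannot simply be removed.

### 3.5 Comparison to the Finite-Dimensional Setting

In ordinary regression with noise variance $\sigma^2$, the risk of least squares on the true support is $\sigma^2\operatorname{Tr}(U_T^{-1})/n$. It improves with the conditioning and vanishes with $\sigma$. In CDF regression, Theorem 2 bounds the risk from below by a multiple of the *reciprocal* of the same trace.

The reason is that the basis determines both the noise and the Gramian. To be accurate, an estimator must distinguish responses that are close in rank. A well-conditioned least squares fit cannot do so, because moving probability mass between nearby ranks barely changes a CDF.

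## 4 Proof of the Lower Bound for Every Basis

Let $k=\lfloor s/2\rfloor$. Then $k\ge s/3$ and $k/d\le e^{-\ell}$.

### 4.1 Quantile Smoothing

Fix a distribution $\nu$ with CDF $F$ and an integer $K\ge1$. Divide $[0,1]$ into $K$ consecutive blocks of equal length. Let $\nu_b$ be the image of the uniform distribution on block $b$ under the quantile function $F^{-1}$, so that $\nu=\frac1K\sum_b\nu_b$.

Given any distribution $\mu$ and $Y\sim\mu$, define the randomized rank

$$
V=F(Y-)+\zeta\,\big(F(Y)-F(Y-)\big),
$$

where $\zeta$ is independent and uniform on $[0,1]$. If $\mu=\nu$, then $V$ is uniform and $F^{-1}(V)=Y$ almost surely (Rüschendorf, 2009). In general, let $w(b)$ be the probability that $V$ lies in block $b$. The *smoothing of $\mu$ relative to $\nu$* is

$$
\tilde\mu=\sum_{b=1}^Kw(b)\,\nu_b .
$$

**Lemma 1** (Smoothing error). *Fix distributions $\mu_1,\dots,\mu_d$ and $K\le k$. Let $A_0,\dots,A_k$ be independent and uniform on $[d]$. Let $\phi$ and $\tilde\phi$ be the CDFs of $\mu_{A_0}$ and of its smoothing relative to $\nu=\frac1k\sum_{r=1}^k\mu_{A_r}$. Then $\mathbb E(\phi(t)-\tilde\phi(t))^2\le6/K$ for every $t$.*

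*Proof of Lemma 1.* Draw $Y\sim\mu_{A_0}$, and let $V$ be its rank. Draw $\tilde V$ uniformly from the block containing $V$, and set $\tilde Y=F^{-1}(\tilde V)$. Given the indices, $\tilde Y$ has CDF $\tilde\phi$.

If $Y\le t$ then $V\le F(t)$, and if $Y>t$ then $V\ge F(t)$. Also, $\tilde Y\le t$ exactly when $\tilde V\le F(t)$. So if $\mathbb 1\{Y\le t\}\ne\mathbb 1\{\tilde Y\le t\}$, then $F(t)$ lies between $V$ and $\tilde V$. Hence

$$
\mathbb E(\phi(t)-\tilde\phi(t))^2\le\mathbb E|\phi(t)-\tilde\phi(t)|\le\mathbb P\big(|V-F(t)|\le1/K\big).
$$

Let $F_+$ be the CDF of $\frac1{k+1}\sum_{r=0}^k\mu_{A_r}$, and let $V_+$ be the rank of $Y$ under $F_+$, with the same $\zeta$. Both $\sup_t|F_+(t)-F(t)|$ and $|V_+-V|$ are at most $1/(k+1)$. Given the multiset $\{A_0,\dots,A_k\}$, exchangeability shows that $Y$ has CDF $F_+$, so $V_+$ is conditionally uniform. The last probability is therefore at most $2/K+4/(k+1)\le6/K$. ∎

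### 4.2 A Nearby Experiment with Little Information

**Lemma 2** (Small ball bound). *Let $Z_1,\dots,Z_k$ be independent and uniform on $[d]$, and let $N=\sum_re_{Z_r}$. For every $z\in\mathbb R^d$,*

$$
\mathbb P\big(\|N-z\|_1\le k/32\ \text{ or }\ \|N-z\|\le\sqrt k/8\big)\le e^{-k\ell/2}.
$$

*Proof of Lemma 2.* Round $z$ to a nearest integer vector $z'$. If $N_i\ne z_i'$, then $|N_i-z_i|\ge1/2$, and so

$$
|N_i-z_i'|\le2|N_i-z_i|\le4|N_i-z_i|^2 .
$$

On the event in question, therefore, $\|N-z'\|_1\le k/16$.

If the event is nonempty, fix one value $N'$ of $N$ in it. Every other value in it satisfies $\|N-N'\|_1\le k/8$. Both vectors sum to $k$, so at least $15k/16$ of the $Z_r$ lie in the support of $N'$. Each $Z_r$ does so with probability at most $k/d\le e^{-\ell}$. The binary entropy of $1/16$ is less than $0.24$, so the Chernoff bound gives probability at most $\exp(-k(\frac{15}{16}\ell-0.24))\le e^{-k\ell/2}$. ∎

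Now fix $K\le k$, and set

$$
a=\sqrt{\frac{\ell}{128Kn}},\qquad\alpha=ka .
$$

Let $A,Z\in[d]^k$ have independent uniform entries, and define

$$
\theta_A=\frac{1-\alpha}{k}\sum_{r=1}^ke_{A_r},\qquad\theta=\theta(A,Z)=\theta_A+a\sum_{r=1}^ke_{Z_r}.
$$

When $\alpha\le1$, we have $\theta\in\Theta_s$. Let $P_j=\sum_i\theta_i\mu_{ij}$ be the corresponding law of $Y_j$.

**Lemma 3** (Nearby experiment). *Assume $k\ge64$ and $n\ge k^2K\ell/32$. There are distributions $Q_1,\dots,Q_n$ on $S$, depending on $(A,Z)$, with CDFs $G$ and the following properties.*

*(i) $\mathbb E\|G-F_\theta\|_n^2\le6ka^2/K$.*

*(ii) $P_j$ and $Q_j$ are within total variation distance $2\alpha$, for every $j$.*

*(iii) Let $Y'\sim\bigotimes_jQ_j$, and compute from $(A,Y')$ any list of at most $e^{k\ell/4}$ vectors. With probability at least $7/8$, every $\vartheta$ in the list satisfies $\|\vartheta-\theta\|_1>\alpha/32$ and $\|\vartheta-\theta\|>a\sqrt k/8$.*

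*Proof of Lemma 3.* The assumption on $n$ says that $\alpha\le1/(2K)$. Let $\nu_j=\frac1k\sum_r\mu_{A_rj}$, and let $\tilde\mu_{ij}=\sum_bw_{ij}(b)\nu_{jb}$ be the smoothing of $\mu_{ij}$ relative to $\nu_j$. Let $\bar\mu_j$ and $\bar w_j$ be the averages of $\mu_{ij}$ and $w_{ij}$ over $i\in[d]$. Define

$$
Q_j=\alpha\bar\mu_j+\sum_{b=1}^K\left(\frac{1-\alpha}{K}+a\sum_{r=1}^k\big(w_{Z_rj}(b)-\bar w_j(b)\big)\right)\nu_{jb}. \tag{2}
$$

Each bracketed coefficient is at least $(1-\alpha)/K-\alpha\ge0$, and the coefficients sum to $1-\alpha$. Thus $Q_j$ is a distribution on $S$. Since $P_j=(1-\alpha)\nu_j+a\sum_r\mu_{Z_rj}$, we have

$$
Q_j-P_j=a\sum_{r=1}^k\left((\tilde\mu_{Z_rj}-\mu_{Z_rj})-\frac1d\sum_{i=1}^d(\tilde\mu_{ij}-\mu_{ij})\right).
$$

This gives (ii). Given $A$, the $k$ summands are independent and centered. Applying Lemma 1 to their CDFs, integrating over $t$, and averaging over $j$ gives (i).

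For (iii), let $\bar Q_j=\alpha\bar\mu_j+(1-\alpha)\nu_j$, which does not depend on $Z$. Then

$$
\mathbb E\,D(Q_j\|\bar Q_j)\overset{(a)}{\le}\frac{Ka^2}{1-\alpha}\,\mathbb E\Big\|\sum_r(w_{Z_rj}-\bar w_j)\Big\|^2\overset{(b)}{\le}2Kka^2=\frac{k\ell}{64n}.
$$

Here (a) follows by data processing from the $\chi^2$-divergence between the mixing weights in (2) and those of $\bar Q_j$. Step (b) uses the independence of the $Z_r$ and $\|w_{ij}\|\le1$.

Let $\bar{\mathbb P}$ be the law of $(A,Z,Y')$ when $Y'\sim\bigotimes_j\bar Q_j$ instead, so that $D(\mathbb P\|\bar{\mathbb P})\le k\ell/64$. Let $\mathcal E$ be the event that some vector in the list violates (iii). Under $\bar{\mathbb P}$, the vector $Z$ is independent of $(A,Y')$. Lemma 2 and a union bound therefore give $\bar{\mathbb P}(\mathcal E)\le e^{-k\ell/4}$. By Fano's inequality,

$$
\mathbb P(\mathcal E)\le\frac{D(\mathbb P\|\bar{\mathbb P})+\log2}{\log(1/\bar{\mathbb P}(\mathcal E))}\le\frac1{16}+\frac4k\le\frac18 .\qquad∎
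$$

### 4.3 Transfer to the Correctly Specified Model

We use one standard property of (1). Let $\vartheta$ and $\vartheta'$ minimize $J_Y$ and $J_{Y'}$ over the same convex set, with finite values. Convexity of $\rho$ gives $J_Y(\vartheta')\ge J_Y(\vartheta)+\|\vartheta'-\vartheta\|_{U_n}^2$, and the same holds with the roles exchanged. Adding the two inequalities yields

$$
\|\vartheta'-\vartheta\|_{U_n}^2\le\langle\mathrm I_{Y'}-\mathrm I_Y,\ F_{\vartheta'-\vartheta}\rangle_n. \tag{3}
$$

*Proof of Theorem 1.* Set

$$
K=\lceil2^{22}/\kappa\rceil,\qquad\beta^2=2^{-15}\kappa ka^2 .
$$

Then $a\asymp\sqrt{\kappa\ell/n}$. For large $C$, the assumption $\kappa\ge C/s$ gives $64\le K\le k$. Either sample size assumption gives $n\ge k^2K\ell/32$, because $\ell\le\log(2d)$ and $s\ell\le d$. Also $|\mathcal R|\le e^{k\ell/4}$. So Lemma 3 applies.

We take $\theta_*=\theta(A,Z)$ and prove each bound with probability at least $5/8$ over $(A,Z,Y)$. The theorem then follows by fixing a suitable value of $(A,Z)$.

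By Lemma 3(i) and Markov's inequality, with probability at least $7/8$,

$$
\|G-F_\theta\|_n^2\le48ka^2/K\le\beta^2/2. \tag{4}
$$

Given $(A,Z)$, couple $Y_j\sim P_j$ and $Y_j'\sim Q_j$ maximally, independently over $j$. Write

$$
\mathrm I_{Y'}-\mathrm I_Y=(G-F_\theta)+\xi .
$$

For fixed $f$, the quantity $\langle\xi,f\rangle_n$ is the centered average of the independent variables $\int(\mathrm I_{Y_j'}-\mathrm I_{Y_j})f_j\,d\mathfrak m$. Each is bounded in absolute value by $\|f_j\|_{\mathcal L^2(S,\mathfrak m)}\mathbb 1\{Y_j\ne Y_j'\}$. Hence Lemma 3(ii) gives

$$
\mathbb E\langle\xi,f\rangle_n^2\le\frac{2\alpha}{n}\|f\|_n^2. \tag{5}
$$

**Part (a).** Let $\tau=2^{-19}\kappa a$, which is at most $\alpha$. For $f=\phi_i$, the centered summands are bounded by $2$ and have variance at most $2\alpha$. Bernstein's inequality and a union bound give

$$
\mathbb P\Big(\max_i|\langle\xi,\phi_i\rangle_n|>\tau\Big)\le2d\exp\left(-\frac{n\tau^2}{6\alpha}\right)\le\frac18. \tag{6}
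$$

The last step holds because $n\tau^2/\alpha\asymp\kappa^{5/2}\sqrt{n\ell}/s$, which is at least a large multiple of $\log(2d)$ by assumption.

Next, we build a list from $(A,Y')$. Let $\mathcal B=\{\vartheta:\|\vartheta-\theta_A\|_1\le2\alpha\}$. For each $\rho\in\mathcal R$ that is finite somewhere on $\mathcal B$, let $\theta_\rho'$ minimize $J_{Y'}$ over $\mathcal B$. Call $z\in[d]^k$ *plausible for $\rho$* if

$$
\|\theta_\rho'-\theta(A,z)-h\|_{U_n}\le\beta\quad\text{for some }h\text{ with }\|h\|_1\le\alpha/128 .
$$

For each $\rho$ that has a plausible $z$, add $\theta(A,z)$ to the list for the lexicographically first such $z$.

With probability at least $5/8$, the bound (4) holds, the event in (6) does not occur, and the conclusion of Lemma 3(iii) holds for this list. We restrict to this event, and suppose for a contradiction that

$$
\|\hat\theta_\rho-\theta\|_1\le\alpha/128\quad\text{for some }\rho\in\mathcal R .
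$$

Then $\hat\theta_\rho\in\mathcal B$, so $\hat\theta_\rho$ also minimizes $J_Y$ over $\mathcal B$. The difference $u=\theta_\rho'-\hat\theta_\rho$ satisfies $\|u\|_1\le4\alpha$, and (3) gives

$$
\|u\|_{U_n}^2\le\|G-F_\theta\|_n\|u\|_{U_n}+4\alpha\tau .
$$

It follows that $\|u\|_{U_n}^2\le\|G-F_\theta\|_n^2+8\alpha\tau\le\beta^2$. Thus $Z$ is plausible for $\rho$, and the list contains $\theta(A,z)$ for some $z$ that is also plausible for $\rho$.

The vector $\theta(A,z)-\theta$ is supported on a set $T$ with $|T|\le2k\le s$. By Lemma 3(iii), its $\ell^1$-norm exceeds $\alpha/32$. Since both $z$ and $Z$ are plausible, there is $h$ with $\|h\|_1\le\alpha/64$ such that $v=\theta(A,z)-\theta+h$ satisfies $\|v\|_{U_n}\le2\beta$. Moreover,

$$
\|[v]_T\|_1>\alpha/64\ge\|[v]_{T^c}\|_1 .
$$

So $\mathrm{RE}(\kappa,1)$ applies to $v$, and

$$
\|v\|_{U_n}^2\ge\frac{\kappa\|[v]_T\|_1^2}{2k}>2^{-13}\kappa ka^2=4\beta^2,
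$$

which is a contradiction. Hence every $\hat\theta_\rho$ has $\ell^1$-error greater than $\alpha/128\asymp s\sqrt{\kappa\ell/n}$.

**Part (b).** Let $\xi^\parallel$ be the orthogonal projection of $\xi$ onto the span of $\phi_1,\dots,\phi_d$. Summing (5) over an orthonormal basis of this span gives $\mathbb E\|\xi^\parallel\|_n^2\le2\alpha d/n$. So with probability at least $7/8$,

$$
\|\xi^\parallel\|_n^2\le16\alpha d/n\le\beta^2/2. \tag{7}
$$

The last inequality is equivalent to $\kappa na\ge2^{20}d$, which follows from the sample size assumption.

Let $\theta_\rho'$ now minimize $J_{Y'}$ over $\mathbb R^d$. When (4) and (7) hold, (3) gives $\|\theta_\rho'-\hat\theta_\rho\|_{U_n}\le\sqrt2\,\beta$ for every $\rho$. Since $U_n\succeq\kappa I_d$ and $\Pi$ is nonexpansive,

$$
\|\Pi\theta_\rho'-\Pi\hat\theta_\rho\|\le\beta\sqrt{2/\kappa}=2^{-7}a\sqrt k .
$$

Apply Lemma 3(iii) to the list $\{\Pi\theta_\rho':\rho\in\mathcal R\}$. With probability at least $5/8$, every $\rho$ then satisfies

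$$
\|\Pi\hat\theta_\rho-\theta\|>a\sqrt k/16\asymp\sqrt{\kappa s\ell/n}.
$$

Finally, $\|\hat\theta_\rho-\theta\|\ge\|\Pi\hat\theta_\rho-\theta\|$ because $\theta\in\Delta^{d-1}$. ∎

## 5 Conclusion

Under the restrictions of Theorem 1, the conditioning that yields guarantees for penalized CDF least squares also bounds its error from below on every basis. For constant restricted eigenvalue and $d\ge s^2$, the known lasso bound cannot be improved by any choice of basis, although a different estimator can gain a factor of order $\sqrt{s\log d}$.

Three questions remain open. First, our proofs do not cover the Dantzig selector, for which we have no analogue of (3). Second, we have not tried to optimize the sample size thresholds, or to treat the range where $\kappa s$ is bounded. Third, we have shown Theorem 1(a) to be sharp when $s=d$, and it is sharp for constant $\kappa$ and $d\ge s^2$ by the known lasso bound. We do not know whether it is sharp when $\kappa$ is small and $d/s$ is large at the same time.

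## A Proofs of the Remaining Lower Bounds

*Proof of Corollary 1.* Take $\theta_*$ from Theorem 1(a). Let $S_*$ be its support and let $\Delta=\hat\theta_\rho-\theta_*$. Under the simplex constraint, $\|\Delta\|_1\le2\|[\Delta]_{S_*}\|_1\le2\sqrt s\|\Delta\|$, and the claim follows.

For the elastic net, we use the cone argument of Azizzadenesheli et al. (2024). By Hoeffding's inequality, $\max_i|\langle\mathrm I_Y-F_{\theta_*},\phi_i\rangle_n|\le\lambda_1/4$ with probability at least $7/8$. On this event, $J_Y(\hat\theta_\rho)\le J_Y(\theta_*)$ implies

$$
0\le\frac{\lambda_1}2\|\Delta\|_1+\lambda_1\big(\|[\Delta]_{S_*}\|_1-\|[\Delta]_{S_*^c}\|_1\big)+2\lambda_2\|[\Delta]_{S_*}\|_1 .
$$

Thus $\|[\Delta]_{S_*^c}\|_1\le7\|[\Delta]_{S_*}\|_1$, and so $\|\Delta\|_1\le8\sqrt s\|\Delta\|$. This event and the conclusion of Theorem 1(a) hold together with probability at least $1/2$. ∎

*Proof of Theorem 2.* All sums over $i$ in this proof run over $T$. Let $g_i=\sum_{i'\in T}[U_T^{-1}]_{ii'}\phi_{i'}$. Then

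$$
\langle g_i,\phi_{i'}\rangle_n=\mathbb 1\{i=i'\},\qquad\sum_i\|g_i\|_n^2=\operatorname{Tr}(U_T^{-1})=:\Lambda .
$$

The estimator is unbiased, with coordinates $\langle g_i,\mathrm I_Y\rangle_n=\frac1n\sum_j\psi_{ij}(Y_j)$, where $\psi_{ij}(y)=\int g_{ij}\mathrm I_y\,d\mathfrak m$. Hence

$$
R:=n\,\mathbb E\|\hat\theta_T-\theta_*\|^2=\frac1n\sum_{i,j}\operatorname{Var}\psi_{ij}(Y_j).
$$

Let $F=F_{\theta_*}$, and let $\nu_j$ be the law of $Y_j$. Let $\tilde\phi_{ij}$ be the CDF of the smoothing $\sum_bw_{ij}(b)\nu_{jb}$ of $\mu_{ij}$ relative to $\nu_j$, with $K$ blocks. We have

$$
s-1=\sum_i\langle g_i,\phi_i-F\rangle_n=\underbrace{\sum_i\langle g_i,\phi_i-\tilde\phi_i\rangle_n}_{①}+\underbrace{\sum_i\langle g_i,\tilde\phi_i-F\rangle_n}_{②}.
$$

To bound ①, fix $j$ and $t$. Draw $i$ uniformly from $T$, then draw a response from $\mu_{ij}$, and let $V$ be its rank. The response has law $\nu_j$, so $V$ is uniform. The difference $\phi_{ij}(t)-\tilde\phi_{ij}(t)$ is the conditional mean, given $i$, of

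$$
\mathbb 1\{V\le F_j(t)\}-\mathbb P\big(V\le F_j(t)\mid\text{block of }V\big).
$$

This variable vanishes outside one block, so its second moment is at most $1/(4K)$. Jensen's inequality gives $\sum_i\|\phi_i-\tilde\phi_i\|_n^2\le s/(4K)$. By Cauchy–Schwarz, $①\le\sqrt{s\Lambda/(4K)}$.

To bound ②, apply Cauchy–Schwarz over the blocks:

$$
\int g_{ij}(\tilde\phi_{ij}-F_j)\,d\mathfrak m=\sum_b\Big(w_{ij}(b)-\frac1K\Big)\int\psi_{ij}\,d\nu_{jb}\le\sqrt{\big(K\|w_{ij}\|^2-1\big)\operatorname{Var}\psi_{ij}(Y_j)} .
$$

Since $\|w_{ij}\|\le1$, a further application over $i$ and $j$ gives $②\le\sqrt{s(K-1)R}$.

Choose $K=\lceil s\Lambda/(s-1)^2\rceil$. Then $①\le(s-1)/2$, so $s(K-1)R\ge(s-1)^2/4$. As $K-1<s\Lambda/(s-1)^2$, we obtain

$$
R\Lambda\ge\frac{(s-1)^4}{4s^2}\ge\frac{(s-2)^2}4 .\qquad∎
$$

*Proof of Theorem 3.* Let $K=\lceil\eta^{-1}\sqrt{s\ell/n}\,\rceil$. The range of $\eta$ gives $K\le k$ and $K\le2\eta^{-1}\sqrt{s\ell/n}$, so Lemma 3 applies. By part (i) and Markov's inequality, with probability at least $7/8$,

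$$
\|G-F_\theta\|_n^2\le\frac{48k\ell}{128K^2n}\le\eta^2 .
$$

By part (iii), with probability at least $7/8$,

$$
\|\hat\theta(Y')-\theta\|^2>\frac{ka^2}{64}=\frac{k\ell}{2^{13}Kn}\ge2^{-16}\eta\sqrt{\frac{s\ell}n}.
$$

Both events hold with probability at least $3/4$, and the first depends only on $(A,Z)$. So some value of $(A,Z)$ satisfies the first and gives the second conditional probability at least $3/4$. ∎

## B Examples

### B.1 Linear Step CDFs

*Proof of Proposition 1.* For each context $x$, define $R_x:\mathbb R^d\to\mathbb R^q$ by $[R_xv]_t=\sum_{i:\,x(i)=t}v_i$. Two distinct points have the same image under a fraction $p=(d/q-1)/(d-1)\le1/q$ of the contexts. Therefore

$$
\frac1m\sum_xR_x^\top R_x=(1-p)I_d+p\mathbf 1\mathbf 1^\top. \tag{8}
$$

In context $x$, the function $F_v$ lists the partial sums of $R_xv$. The Euclidean norm of a vector is at most twice that of its sequence of partial sums. Hence $U_n\succeq\frac{1-p}{4q}I_d\succeq\frac1{8q}I_d$.

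The map $v\mapsto(R_xv)_x$ is injective. Its image lies in the space of $m$-tuples of vectors with a common sum, which has dimension $m(q-1)+1=d$. So the map is onto this space, and $\hat\theta_0$ reproduces the empirical distribution in every context. By (8),

$$
[\hat\theta_0]_i=\frac{B_i-p}{1-p},\qquad B_i=\frac1n\sum_{j=1}^n\mathbb 1\{Y_j=x^{(j)}(i)\}.
$$

Let $h=\mathbb E\hat\theta_0-\theta_*$. Then $F_h$ is the orthogonal projection of $G-F_{\theta_*}$ onto the span of the basis, so $\|h\|^2\le8q\eta^2$. The means $\pi_i=\mathbb EB_i$ satisfy $\pi_i\le1/q+[\theta_*]_i+|h_i|$, and $\operatorname{Var}B_i\le\pi_i/n$.

Let $S_*$ be the support of $\theta_*$ and let $\Delta=\Pi\hat\theta_0-\theta_*$. The projection satisfies $\|\Delta\|^2\le\Delta^\top(\hat\theta_0-\theta_*)$. The entries of $\Delta$ sum to zero and are nonnegative outside $S_*$. Thus, for any $\tau\ge0$,

$$
\|\Delta\|\le\|h\|+2\Big(\sum_{i\in S_*}(B_i-\pi_i-\tau)^2+\sum_{i\notin S_*}(B_i-\pi_i-\tau)_+^2\Big)^{1/2}. \tag{9}
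$$

Let $T=S_*\cup\{i:|h_i|>1/q\}$. Then $\sum_{i\in T}\pi_i\le1+2s/q+2q\|h\|^2$. So the indices in $T$ contribute at most

$$
\frac{1+2s/q+2q\|h\|^2}{n}+s\tau^2
$$

to the expectation of the bracket in (9).

For $i\notin T$ we have $\pi_i\le2/q$, and hence $\mathbb Ee^{u(B_i-\pi_i)}\le e^{2u^2/(qn)}$ for $0\le u\le n$. Take $u=\sqrt{qn\ell}$ and $\tau=3\sqrt{\ell/(qn)}$. Using $y_+^2\le e^{uy}/u^2$, we get

$$
\mathbb E(B_i-\pi_i-\tau)_+^2\le\frac{e^{-\ell}}{qn\ell}=\frac{s}{2dqn\ell}.
$$

Summing these bounds, and using $q/n\le1/\ell$ and $\ell\ge\log2$, proves the proposition. ∎

When $\eta=0$, the same formulas give $\mathbb E\|\hat\theta_0-\theta_*\|^2\le4(1+d/q)/n$. For $s=d$, it follows that $\mathbb E\|\hat\theta_0-\theta_*\|_1\le Cs/\sqrt{qn}$, which matches Theorem 1(a). Since $\operatorname{Tr}(U_n^{-1})\le8qd$, the product in Theorem 2 is at most $64s^2/n$.

### B.2 Permuted Step CDFs

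*Proof of Proposition 2.* Let $S=[d]$ and let $\mathfrak m$ be uniform. Let the contexts be permutations $x$ of $[d]$, with $\phi_i(x,t)=\mathbb 1\{t\ge x(i)\}$. The labels $(x^{(j)})^{-1}(Y_j)$ are independent draws from $\theta_*$, so their empirical distribution has risk at most $1/n$.

Draw the permutations independently and uniformly. For $i\ne i'$, we have $\mathbb E\,x(i)=(d+1)/2$ and $\mathbb E\max\{x(i),x(i')\}=2(d+1)/3$. Hence

$$
\mathbb EU_n=\frac{d+1}{6d}\big(I_d+2\cdot\mathbf 1\mathbf 1^\top\big)\succeq\frac16I_d .
$$

By Hoeffding's inequality, with positive probability every entry of $U_n-\mathbb EU_n$ is at most $1/(192s)$ in absolute value. A vector in the cone with $\gamma=3$ satisfies $\|v\|_1^2\le16s\|v\|^2$. For such a vector, $\|v\|_{U_n}^2\ge(\frac16-\frac1{12})\|v\|^2$. ∎

### B.3 Dense Errors

*Proof of Proposition 3.* Let $S=[d]$, let $\mathfrak m$ be uniform, and let $m=\lceil C_0s^2\log(2d)\rceil$ for a large constant $C_0$. Let $n$ be any multiple of $2m$, and let $X\in\{0,1\}^{m\times d}$.

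Half of the samples use a context in which $\mu_i$ is the point mass at $i$. The rest are split equally among contexts $x\in[m]$. In context $x$, the distribution $\mu_i$ is the point mass at $1$ if $X_{xi}=1$, and at $d$ otherwise.

Let $D$ have entries $D_{xi}=X_{x,2i-1}-X_{x,2i}$ for $i\le d/2$. We choose $X$ so that

$$
\Big|\Big[\tfrac1mX^\top X-\tfrac14(I_d+\mathbf 1\mathbf 1^\top)\Big]_{ii'}\Big|\le\frac1{128s}\ \text{ for all }i,i',\qquad DD^\top\succeq\frac d8I_m .
$$

A uniformly random $X$ has both properties with positive probability, by entrywise Hoeffding bounds. The second uses $\mathbb EDD^\top=\frac12\lfloor d/2\rfloor I_m$ and the fact that $d$ exceeds a large multiple of $m^2\log(2m)$, which follows from $d\ge s^5$ and $s\ge C$. Since $U_n\succeq X^\top X/(4m)$, the first property gives $\mathrm{RE}(1/32,3)$ as in Appendix B.2.

Let $\varepsilon\in\mathbb R^d$ be the error of the empirical distribution in the first context. Let $\varepsilon'\in\mathbb R^m$ collect the errors of the empirical frequencies of the response $1$ in the other contexts. Let $U_0$ be the Gramian of the first context, and put $W=U_0+\mathbf 1\mathbf 1^\top/d$ and $\omega=(d-1)/(md)$. Because $\mathbf 1^\top\varepsilon=0$, the error $\Delta=\hat\theta_0-\theta_*$ minimizes $\|\Delta-\varepsilon\|_W^2+\omega\|X\Delta-\varepsilon'\|^2$. Thus, with $M=XW^{-1}X^\top$,

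$$
\Delta=\varepsilon+W^{-1}X^\top(M+\omega^{-1}I_m)^{-1}(\varepsilon'-X\varepsilon).
$$

We have $U_0\preceq W\preceq2U_0$ and $u^\top U_0^{-1}u=d\sum_i(u_i-u_{i+1})^2$, where $u_{d+1}=0$. Hence $W^{-1}\preceq4dI_d$ and $M\succeq\frac d2DD^\top\succeq\frac{d^2}{16}I_m$. The matrix multiplying $\varepsilon'-X\varepsilon$ therefore has squared operator norm at most $4d\cdot16/d^2=64/d$.

Finally, $\mathbb E\|\varepsilon\|^2\le2/n$ and $\mathbb E\|\varepsilon'-X\varepsilon\|^2\le m^2/n$. Since $m^2\le d$,

$$
\mathbb E\|\Delta\|^2\le\frac4n+\frac{128m^2}{dn}\le\frac{132}{n}.\qquad∎
$$
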